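# When Does KL Weighting Help? A Horizon-Free Threshold for Multi-Objective On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-MOPD distills two teachers into a generative recommender, weighting them at each token by their KL divergences from the initial student. Yang et al. proved that this beats uniform weighting when a discrepancy score $S$ exceeds $\Theta(T^{3/2}\varepsilon^3)$. Here $T$ is the number of tokens and $\varepsilon=L/\beta$ is the ratio of objective range to regularization strength. We show that $S>16\varepsilon^4$ suffices for every $T$, and that the exponent 4 is optimal.

More precisely, the guarantee is governed by a relative imbalance $\rho\in[0,1]$ between the teachers. KL-MOPD always wins when $\rho>8\varepsilon$, and it can lose at every $0<\rho\le\tanh(\varepsilon/3)$. Both statements hold for the token-wise student analyzed previously and for the exact minimizer of the loss. For the exact minimizer, the threshold is $\tanh(\Theta(\varepsilon))$ at every regularization strength. With three or more teachers, we show that KL-proportional weights can lose at every regularization strength, and we give covariance-based weights with a horizon-free guarantee.

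**Keywords:** Generative Recommendation; Multi-Objective Alignment; On-Policy Distillation

## 1 Introduction

A generative recommender produces an item as a sequence of $T$ tokens [2]. To serve several objectives, one can train a teacher for each and merge the teachers by *multi-objective on-policy distillation* (MOPD) [3, 4]. The merged student then depends on how the teachers are weighted at each token.

**KL-Weighted Distillation.** Yang et al. [1] proposed KL-MOPD, which weights each teacher in proportion to its token-wise KL divergence from the initial student. Let $\Delta$ be the gain in the joint objective over uniform weights. Their main theorem states that
$$
\frac{\Delta}{\beta}\ge S-D_T\,\varepsilon^3,\qquad D_T=\frac{19T}{24}+\frac12\sum_{t=1}^T\sqrt{t-1},\tag{1.1}
$$
where $S\ge0$ measures how much the two teachers' divergences differ. We know of no later improvement of this bound.

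**Challenges in the Analysis.** Three questions remain.

- *How much imbalance is needed?* The remainder in (1.1) grows with $T$, and it does not shrink when the teachers are close to the student.
- *What happens at the minimizer of the loss?* The proof of (1.1) optimizes each prefix separately, which in general gives a different policy.
- *What happens with more teachers?* This is left open in [1].

**Our Results.** Let $K$ be the total student-teacher divergence and let $\rho=\sqrt{S/K}$. For $\varepsilon\le1/8$, we replace (1.1) by
$$
\left|\frac\Delta\beta-S\right|\le8\varepsilon\sqrt{SK}.
$$
The key fact is that each teacher's expected remaining KL divergence is at most $\varepsilon^2/8$ after *every* prefix. Classical martingale inequalities then control the errors of all $T$ steps together.

> **Our Contributions**
>
> - We prove a two-sided, horizon-free bound on the gain of KL-MOPD, for both kinds of student (Theorem 3.1). For the exact minimizer, we also prove a guarantee at every regularization strength (Theorem 3.2).
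> - We show that the remainder and the imbalance threshold are optimal up to constants (Theorem 3.3).
> - We show that KL-proportional weights fail for $m\ge3$ teachers and give weights that provably work (Theorems 3.4 and 3.5).

## 2 Preliminaries

### 2.1 Task Formulation

**Generative Recommendation.** A request $x\sim\mathcal X$ is answered by $y=(y_1,\dots,y_T)$, with tokens from a finite vocabulary. The initial student is $\pi_0$, and all policies are restricted to its support.

**Multi-Objective Recommendation.** There are $m\ge2$ objectives $u_j(x,y)\in[0,L]$, and the *joint objective* is $J(\pi)=\mathbb E_{\mathcal X,\pi}[\sum_ju_j]$. When $m=2$, we write $j\in\{c,v\}$ for click and value.

### 2.2 Multi-Objective On-Policy Distillation

**Single-Objective Teachers.** As in [1], each teacher is the optimum of its KL-regularized objective:
$$
\pi_j(y|x)\propto\pi_0(y|x)\,e^{r_j(x,y)},\qquad r_j=u_j/\beta\in[0,\varepsilon],\qquad\varepsilon=L/\beta>0.
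$$
Define the token-wise log-ratios and the divergences
$$
\ell_{j,t}=\log\frac{\pi_j(y_t|x,y_{<t})}{\pi_0(y_t|x,y_{<t})},\qquad
d_{j,t}=\mathbb E_{\mathcal X,\pi_0}\,\mathbb D_{\rm KL}\big(\pi_0(\cdot|x,y_{<t})\,\|\,\pi_j(\cdot|x,y_{<t})\big).
$$
Put $d_t=\sum_jd_{j,t}$ and $K=\sum_td_t$. We assume $K>0$.

**Two Kinds of Student.** Given probability vectors $\alpha_t=(\alpha_{j,t})_j$, the distillation loss is
$$
\mathcal L_\alpha(\pi)=\mathbb E_{\mathcal X,\pi}\sum_{t,j}\alpha_{j,t}\,\mathbb D_{\rm KL}\big(\pi(\cdot|x,y_{<t})\,\|\,\pi_j(\cdot|x,y_{<t})\big).
$$
Two policies are associated with it:
$$
\pi^{\rm tok}_\alpha(y_t|x,y_{<t})\propto\prod_j\pi_j(y_t|x,y_{<t})^{\alpha_{j,t}},\qquad
\pi^{\rm item}_\alpha(y|x)\propto\prod_{t,j}\pi_j(y_t|x,y_{<t})^{\alpha_{j,t}}.
$$
The *token-wise student* $\pi^{\rm tok}_\alpha$ minimizes the loss at each prefix. It is the target when rollouts are held fixed during differentiation [6]. The *item-wise student* $\pi^{\rm item}_\alpha$ minimizes $\mathcal L_\alpha$ itself, because $\mathcal L_\alpha(\pi)$ equals $\mathbb E_{\mathcal X}\mathbb D_{\rm KL}(\pi\|\pi^{\rm item}_\alpha)$ plus a constant (cf. [5]).

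Let $\mathrm U$ denote the uniform weights $1/m$ of vanilla MOPD. The *gains* of $\alpha$ are
$$
\Delta^{\rm tok}=J(\pi^{\rm tok}_\alpha)-J(\pi^{\rm tok}_{\rm U}),\qquad
\Delta^{\rm item}=J(\pi^{\rm item}_\alpha)-J(\pi^{\rm item}_{\rm U}).
$$
A statement about $\Delta$ without a superscript applies to both.

### 2.3 The Limits of the Existing Guarantee

KL-MOPD uses $\alpha_{j,t}=d_{j,t}/d_t$. For two teachers, define
$$
S=\sum_t\frac{(d_{c,t}-d_{v,t})^2}{d_t},\qquad\rho=\sqrt{S/K}\in[0,1].
$$
Positions with $d_t=0$ receive uniform weights and contribute nothing to any sum.

**Observation 1: The Condition Becomes Empty as $T$ Grows.** Lemma A.3 gives $\sum_td_{j,t}\le\varepsilon^2/8$, and hence
$$
S\le K\le\varepsilon^2/4.\tag{2.1}
$$
The right side of (1.1) can therefore be positive only if $\beta>4D_TL$. For $T=5$, this requires $\beta>28L$.

**Observation 2: Only One Student Is Covered.** The proof in [1] establishes (1.1) for $\Delta^{\rm tok}$. The two gains can have opposite signs, as Theorems 3.2 and 3.3(c) show together.

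## 3 Methodology

Section 3.1 treats KL-MOPD with two teachers. Section 3.2 treats any number of teachers.

### 3.1 Analysis of KL-MOPD

**Theoretical Guarantees.** Our main result removes the horizon from (1.1).

> **Theorem 3.1** (*Horizon-Free Joint Objective Improvement*). Let $m=2$ and $\varepsilon\le1/8$. For every $T$, both gains of KL-MOPD satisfy
> $$\left|\frac\Delta\beta-S\right|\le8\varepsilon\sqrt{SK}.$$
> In particular, $\Delta>0$ whenever $\rho>8\varepsilon$. By (2.1), this holds whenever $S>16\varepsilon^4$.

The proof is in Appendix A. Each of the two sufficient conditions already forces $\varepsilon<1/8$. Minimizing the lower bound over $S$ also shows that, in this range, KL-MOPD never loses more than $16\beta\varepsilon^2K\le4L^4/\beta^3$.

Theorem 3.1 covers every case with $T\ge2$ in which (1.1) certifies a gain, and it certifies a larger gain there. Indeed, $D_T\ge25/12$, so Observation 1 gives $\varepsilon<1/8$. Then (2.1) gives $8\varepsilon\sqrt{SK}\le2\varepsilon^3<D_T\varepsilon^3$.

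The next result places no restriction on $\beta$.

> **Theorem 3.2** (*Improvement at Every Regularization Strength*). Let $m=2$. For every $\varepsilon>0$ and every $T$, KL-MOPD satisfies
> $$\frac{\Delta^{\rm item}}\beta\ge\frac23e^{-\varepsilon}K\left(1-4e^{9\varepsilon}\sqrt{1-\rho^2}\right).$$
> Moreover, $\Delta^{\rm item}>0$ whenever $\rho\ge\tanh(30\varepsilon)$.

The proof is in Appendix B.

**Optimality.** Both theorems have matching counterexamples, given in Section 4.

> **Theorem 3.3** (*Necessity of Imbalance*). Let $m=2$ and use the KL-MOPD weights.
>
> (a) For all $\varepsilon>0$, $T\ge1$ and $0<\rho_0\le\tanh(\varepsilon/3)$, some instance has $\rho=\rho_0$ and $\Delta<0$.
>
> (b) For all sufficiently small $\varepsilon$ and all $T\ge1$, some instance has $S\ge\varepsilon^4/200$ and $\Delta<0$.
>
> (c) For all $\varepsilon\ge12$ and $T\ge2$, some instance has $\rho=1$ and $\Delta^{\rm tok}<0$.

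At $\rho_0=\tanh(\varepsilon/3)$, part (a) gives $|\Delta/\beta-S|>S=\tanh(\varepsilon/3)\sqrt{SK}$. Thus the constant 8 in Theorem 3.1 cannot be replaced by any number below $1/3$.

To summarize, let $\rho^*(\varepsilon)$ be the supremum of $\rho$ over all horizons and instances with nonpositive gain. Then, for every $\varepsilon>0$,
$$
\tanh\frac\varepsilon3\le\rho^*_{\rm item}(\varepsilon)\le\tanh(30\varepsilon),\qquad
\tanh\frac\varepsilon3\le\rho^*_{\rm tok}(\varepsilon)\le\min\{8\varepsilon,1\}.
$$
Part (c) shows that Theorem 3.2 has no token-wise analogue for large $\varepsilon$.

**Scope.** Our results, like (1.1), assume exact teachers and unrestricted students. The TencentGR measurements in [1] have $\sum_td_{j,t}>0.13$. The values $L=1$ and $\beta\approx6.48$ quoted there would force $\sum_td_{j,t}<0.003$. Those measurements therefore lie outside the model at that $\beta$, and we do not claim that our theorems certify them.

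### 3.2 Covariance-Weighted On-Policy Distillation

**Measuring a Teacher's Contribution.** With more teachers, it also matters whether a teacher agrees with the others. Define
$$
g_{j,t}=\mathbb E_{\mathcal X,\pi_0}\operatorname{Cov}_{y_t\sim\pi_0(\cdot|x,y_{<t})}\Big(\ell_{j,t},\ \sum_i\ell_{i,t}\Big),\qquad g_t=(g_{j,t})_j.
$$
For arbitrary weights, put $\delta_t=\alpha_t-\mathbf 1/m$ and
$$
G=\sum_t\langle\delta_t,g_t\rangle,\qquad Q=2\sum_t|\delta_t|^2d_t,
$$
where $|\cdot|$ is the Euclidean norm. The following expansion underlies both Theorem 3.1 and our new weights.

> **Theorem 3.4** (*Gain of Arbitrary Weights*). Let $m\ge2$ and $m\varepsilon^2\le1/32$. For every $T$ and all weights $\alpha$,
> $$\left|\frac\Delta\beta-G\right|\le3.5\,m\,\varepsilon\sqrt{KQ}.$$

**Covariance Weights.** Let $\operatorname{Proj}$ be the Euclidean projection onto the probability simplex, and set
$$
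\alpha_t=\operatorname{Proj}\left(\frac{\mathbf 1}m+\frac{g_t}{m\,d_t}\right).\tag{3.1}
$$

> **Theorem 3.5** (*Three or More Teachers*).
>
> (a) For every $m\ge3$ and $\varepsilon>0$, there is an instance on which the weights $d_{j,t}/d_t$ give $\Delta<0$. In this instance, one teacher's divergence is at least $3/2$ times that of each other teacher.
>
> (b) For $m\ge2$ and $m\varepsilon^2\le1/32$, the weights (3.1) give, for every $T$,
> $$\frac\Delta\beta\ge\frac m2\left(Q-7\varepsilon\sqrt{KQ}\right).$$
> Thus $\Delta>0$ whenever $\sqrt{Q/K}>7\varepsilon$. These weights have $Q=0$ only if $G=0$ for every choice of weights.

Part (a) is proved in Section 4. Theorem 3.4 and part (b) are proved in Appendix A.

**Practical Advantages.** The vectors $g_t$ use the same next-token probabilities as the divergences $d_{j,t}$. Rule (3.1) therefore keeps the one-time calibration of KL-MOPD and needs no further forward passes.

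## 4 Worst-Case Instances

### 4.1 Setup

Every instance has a single request. Appending deterministic tokens extends an instance to any longer horizon. When $T=1$, the two kinds of student coincide. We write $\psi(z)=e^z-1-z$.

### 4.2 Results

**Weak Imbalance: Proof of Theorem 3.3(a, b).** Let $y\in\{0,1\}$ and $\pi_0(1)=p\in(0,1)$. Take $r_c=ay$ and $r_v=\varepsilon(1-y)$, where $0<a<\varepsilon$. Then $d_{c,1}=\kappa(a)$ and $d_{v,1}=\kappa(-\varepsilon)$, with
$$
\kappa(z)=\log(1-p+pe^z)-pz.
$$
The student's log-odds of $y=1$ are $\log\frac p{1-p}+\alpha_{c,1}a-\alpha_{v,1}\varepsilon$, which increase strictly with $\alpha_{c,1}$. The joint objective is smaller at $y=1$. Hence $\kappa(a)>\kappa(-\varepsilon)$ implies $\Delta<0$.

For (a), put $z=\varepsilon/3$. Then
$$
\frac{e^{-z}\psi(\varepsilon)-e^z\psi(-\varepsilon)}2=\sinh2z+\sinh z-3z\cosh z=\sum_{n\text{ odd}}\frac{2^n+1-3n}{n!}z^n>0.
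$$
Since $\kappa/p\to\psi$ pointwise as $p\to0$, we can fix $p$ with $\kappa(\varepsilon)>e^{2\varepsilon/3}\kappa(-\varepsilon)$. The continuous function
$$
a\mapsto\frac{\kappa(a)-\kappa(-\varepsilon)}{\kappa(a)+\kappa(-\varepsilon)}
$$
equals $-1$ at $a=0$ and exceeds $\tanh(\varepsilon/3)$ at $a=\varepsilon$. It therefore equals $\rho_0$ at some $a\in(0,\varepsilon)$. This instance has $\rho=\rho_0$ and $\Delta<0$.

For (b), take $p=1/4$. Taylor expansion gives
$$
\kappa(\varepsilon)-\kappa(-\varepsilon)=\frac{\varepsilon^3}{32}+O(\varepsilon^5),\qquad
\kappa(\varepsilon)+\kappa(-\varepsilon)=\frac{3\varepsilon^2}{16}+O(\varepsilon^4).
$$
So $S\to\varepsilon^4/192+O(\varepsilon^6)$ as $a\uparrow\varepsilon$, and any $a$ sufficiently close to $\varepsilon$ works. ∎

**Weak Regularization: Proof of Theorem 3.3(c).** Let $r_v=0$. Under $\pi_0$, the first token is *safe* with probability $9/10$, in which case $r_c=10$. Otherwise it is *risky*, and the second token gives $r_c=12$ with probability $1/20$ and $r_c=0$ otherwise.

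Here $\rho=1$, and the KL-MOPD student is $\pi_c$. Put $\phi=\log((e^{12}+19)/20)\in(9,9.01)$. The policy $\pi_c$ chooses the risky token with probability $e^\phi/(9e^{10}+e^\phi)<0.04$. Its expected $r_c$ is therefore below $10.08$.

The policy $\pi^{\rm tok}_{\rm U}$ chooses the risky token with probability $e^{\phi/2}/(9e^5+e^{\phi/2})>0.063$. It then earns $12e^6/(e^6+19)>11.4$ on average. Its expected $r_c$ is therefore above $10.088$. ∎

**Opposing Teachers: Proof of Theorem 3.5(a).** Let $\pi_0$ be uniform on $\{0,1\}$. Take $r_j=\frac23\varepsilon y$ for $j<m$, and $r_m=\varepsilon(1-y)$. The joint objective is larger at $y=1$, since $\frac23(m-1)>1$. By convexity of $\log\cosh$,
$$
d_{m,1}=\log\cosh(\varepsilon/2)\ge\tfrac32\log\cosh(\varepsilon/3)=\tfrac32d_{j,1}\qquad(j<m).
$$
KL-proportional weighting thus gives $\alpha_{m,1}>1/m$. The log-odds of $y=1$ equal $\frac23\varepsilon(1-\alpha_{m,1})-\varepsilon\alpha_{m,1}$, which decrease strictly with $\alpha_{m,1}$. Hence $\Delta<0$. ∎

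## 5 Related Work

**On-Policy Distillation.** The closest work is [1]. The model, the KL weights and the leading term $S$ come from there. So do the soft-value representation of the teachers and the idea of a token-wise covariance expansion. Di et al. [5] derive the sequence-level reverse-KL minimizer and show how its conditionals depend on continuations. Sun et al. [7] use reliability-based teacher weights. Wei et al. [8] study token-level teacher selection and bound reward differences by a sum of square roots of token-wise divergences.

**Multi-Objective Optimization.** Geometric mixtures of aligned policies also appear in decoding-time alignment [9, 10]. First-order covariance criteria for improvement appear in multi-objective alignment [11] and single-teacher distillation [12]. Liu et al. [13] choose merging coefficients from second moments of teacher log-ratios. Rule (3.1) belongs to this line of ideas, and our contribution is its horizon-free guarantee.

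**Martingale Methods.** Our tools are classical. They are the performance difference identity [14], the energy and Carleson embedding inequalities [15], Khas'minskii's lemma [16], and exponential supermartingale estimates [17]. Estimates of the last kind have also been used in KL-regularized reinforcement learning [18]. We prove the versions we need.

## 6 Conclusion and Future Directions

The imbalance that guarantees a gain for KL-MOPD does not grow with the number of tokens. It is of order $L/\beta$ under strong regularization, and it equals $\tanh(\Theta(L/\beta))$ for the exact minimizer at all strengths. With more teachers, covariance weights retain a guarantee that KL-proportional weights lose. It remains to (i) find the exact threshold constants, (ii) treat many teachers under weak regularization, and (iii) allow approximate teachers.

## A Proofs of Theorems 3.1, 3.4 and 3.5(b)

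### A.1 Preliminary Results

**Notation.** We write $\mathbb E$ for expectation under $(\mathcal X,\pi_0)$ and $\|\cdot\|$ for the corresponding $L^2$ norm. Let $\mathcal F_t=\sigma(x,y_{\le t})$, so that $\mathcal F_0=\sigma(x)$. A subscript $t$ on $\mathbb E$, $\operatorname{Var}$, $\operatorname{Cov}$ or the standard deviation $\operatorname{sd}$ means conditioning on $\mathcal F_t$. Expectation under another distribution $p$ is $E_p$, and $\operatorname{osc}f=\max f-\min f$. A bar denotes an average over the $m$ teachers.

**Soft Values.** Let $\phi_{j,t}=\log\mathbb E_te^{r_j}\in[0,\varepsilon]$. Marginalizing the teacher gives
$$
\ell_{j,t}=\phi_{j,t}-\phi_{j,t-1},\qquad\mathbb E_{t-1}e^{\ell_{j,t}}=1.
$$
Thus $|\ell_{j,t}|\le\varepsilon$, and the oscillation of $\ell_{j,t}$ in $y_t$ is at most $\varepsilon$. The conditional divergence $k_{j,t}=-\mathbb E_{t-1}\ell_{j,t}\ge0$ has mean $d_{j,t}$. Put $k_t=\sum_jk_{j,t}$, so that $\bar k_t=k_t/m$.

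**Elementary Bounds.** We use
$$
\frac{z^2}2e^{z/3}\le\psi(z)\quad(z\in\mathbb R),\qquad\psi(z)\le\frac{z^2}{2(1-|z|/3)}\quad(|z|<3).\tag{A.1}
$$
The first follows from Jensen's inequality applied to $\psi(z)=z^2\int_0^1(1-\lambda)e^{\lambda z}d\lambda$. The second follows from the power series.

> **Lemma A.1** (*Exponential Reweighting*). Let $q\propto pe^\xi$ on a finite set, with $\operatorname{osc}\xi\le\varepsilon$. Then $e^{-\varepsilon}\le q/p\le e^\varepsilon$, and for all $f,h$:
>
> (i) $e^{-\varepsilon}\operatorname{Var}_pf\le\operatorname{Var}_qf\le e^\varepsilon\operatorname{Var}_pf$;
>
> (ii) $|\operatorname{Cov}_q(f,h)-\operatorname{Cov}_p(f,h)|\le(e^\varepsilon-1)\operatorname{sd}_pf\operatorname{sd}_ph$;
>
> (iii) $\operatorname{sd}_p(q/p)\le e^\varepsilon\operatorname{sd}_p\xi$, and $|E_qf-E_pf|\le e^\varepsilon\operatorname{sd}_p\xi\operatorname{sd}_pf$.

*Proof.* We have $q/p=e^{\xi-b}$ for a constant $b$ between $\min\xi$ and $\max\xi$, which gives the density bounds. Part (i) follows from $\operatorname{Var}f=\min_zE(f-z)^2$. Part (ii) follows from (i) by polarization. Finally, $q/p$ is an $e^\varepsilon$-Lipschitz function of $\xi$, and Cauchy–Schwarz completes (iii). ∎

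**Budgets.** Consider nonnegative variables $a_1,\dots,a_T$ such that $a_t$ is $\mathcal F_{t-1}$-measurable. We say that they have *budget* $\gamma$ if $\mathbb E_{t-1}\sum_{\tau\ge t}a_\tau\le\gamma$ for all $t$.

> **Lemma A.2** (*Budget Inequalities*). Suppose $(a_t)$ has budget $\gamma$.
>
> (i) For integers $n\ge1$, $\mathbb E_{t-1}(\sum_{\tau\ge t}a_\tau)^n\le n!\,\gamma^{n-1}\,\mathbb E_{t-1}\sum_{\tau\ge t}a_\tau$.
>
> (ii) If $\gamma<1$, then $\mathbb E\exp(\sum_ta_t)\le1+(1-\gamma)^{-1}\mathbb E\sum_ta_t$.
>
> (iii) Every square-integrable martingale $(M_t)$ satisfies $\mathbb E\sum_ta_tM_{t-1}^2\le4\gamma\|M_T\|^2$.

*Proof.* The power in (i) is at most $n!\sum_{t\le t_1\le\dots\le t_n}a_{t_1}\cdots a_{t_n}$. Conditioning on $\mathcal F_{t_{n-1}-1}$ bounds the sum over $t_n$ by $\gamma$. Iterating proves (i), and summing the exponential series gives (ii).

For (iii), let $M_t^*=\max_{0\le\tau\le t}M_\tau^2$ and $M^*_{-1}=0$. Summation by parts gives
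$$
\mathbb E\sum_ta_tM^*_{t-1}=\mathbb E\sum_{\tau=1}^T(M^*_{\tau-1}-M^*_{\tau-2})\,\mathbb E_{\tau-1}\sum_{t\ge\tau}a_t\le\gamma\,\mathbb EM_T^*.
$$
Doob's inequality $\mathbb EM_T^*\le4\|M_T\|^2$ finishes the proof. ∎

> **Lemma A.3** (*Teacher Divergences*). For each $j$, the sequence $(k_{j,t})_t$ has budget $\varepsilon^2/8$. Moreover,
> $$2(1-\varepsilon/3)k_{j,t}\le\operatorname{Var}_{t-1}\ell_{j,t}\le2e^{\varepsilon/3}k_{j,t},$$
> $$\|\ell_{j,t}\|^2\le2e^{\varepsilon/3}d_{j,t},\qquad\|r_j-\phi_{j,0}\|^2\le2e^{\varepsilon/3}\sum_td_{j,t}.$$

*Proof.* Telescoping and Hoeffding's lemma give
$$
\mathbb E_{t-1}\sum_{\tau\ge t}k_{j,\tau}=\phi_{j,t-1}-\mathbb E_{t-1}r_j\in[0,\varepsilon^2/8].\tag{A.2}
$$
The other upper bounds follow from (A.1), since $\mathbb E_{t-1}\psi(\ell_{j,t})=k_{j,t}$ and $\mathbb E\psi(r_j-\phi_{j,0})=\sum_td_{j,t}$.

For the lower bound, we may assume $\varepsilon<3$. Let $p_\lambda\propto\pi_0(\cdot|x,y_{<t})e^{\lambda\ell_{j,t}}$. Taylor's formula for the log-moment generating function and Lemma A.1(i) give
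$$
k_{j,t}=\int_0^1(1-\lambda)\operatorname{Var}_{p_\lambda}\ell_{j,t}\,d\lambda\le\frac{\psi(\varepsilon)}{\varepsilon^2}\operatorname{Var}_{t-1}\ell_{j,t}.
$$
Now apply (A.1). ∎

### A.2 Main Proofs

**Proof Overview.** Lemmas A.4 and A.5 prove Theorem 3.4 for the token-wise and item-wise students, respectively. Theorems 3.1 and 3.5(b) then follow by substituting the weights.

Throughout this subsection, $m\varepsilon^2\le1/32$. Hence $\varepsilon\le1/8$ and
$$
e^\varepsilon\le1.134,\qquad e^\varepsilon-1\le1.07\varepsilon,\qquad2e^{\varepsilon/3}\le2.1.
$$
The sequence $(\bar k_t)$ has budget $\varepsilon^2/8$, and $(k_t)$ has budget $m\varepsilon^2/8\le1/256$. Put
$$
w_t=\sum_j\delta_{j,t}\ell_{j,t},\qquad s_t=\operatorname{sd}_{t-1}w_t,\qquad\sigma_t=\operatorname{sd}_{t-1}\bar\ell_t.
$$
Then $G/m=\mathbb E\sum_t\operatorname{Cov}_{t-1}(\bar\ell_t,w_t)$.

Since $\sum_j\delta_{j,t}=0$, we may replace each $\ell_{j,t}$ by $\ell_{j,t}-\bar\ell_t$ in $w_t$. Also,
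$$
\sum_j\operatorname{Var}_{t-1}(\ell_{j,t}-\bar\ell_t)=\sum_j\operatorname{Var}_{t-1}\ell_{j,t}-m\sigma_t^2.
$$
Cauchy–Schwarz and Lemma A.3 thus give $s_t^2\le|\delta_t|^2(2.1k_t-m\sigma_t^2)$ and
$$
\sigma_t^2\le2.1\bar k_t,\qquad s_t\sigma_t\le\frac{1.05\,|\delta_t|k_t}{\sqrt m},\qquad\mathbb E\sum_ts_t^2\le1.05\,Q.\tag{A.3}
$$

> **Lemma A.4** (*Token-Wise Student*). $|\Delta^{\rm tok}/\beta-G|\le3.5\,m\,\varepsilon\sqrt{KQ}$.

*Proof.* **Rewriting the Gain.** For $\lambda\in[0,1]$, let $q_t^\lambda\propto\pi_0(\cdot|x,y_{<t})e^{\bar\ell_t+\lambda w_t}$. The endpoints $q_t^0$ and $q_t^1$ are the conditionals of $\pi^{\rm tok}_{\rm U}$ and $\pi^{\rm tok}_\alpha$. The exponent is a convex combination of the $\ell_{j,t}$, so its oscillation is at most $\varepsilon$.

For $\mathcal F_t$-measurable $f$, define
$$
\Gamma_tf=E_{q_t^1}f-E_{q_t^0}f=\int_0^1\operatorname{Cov}_{q_t^\lambda}(f,w_t)\,d\lambda.
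$$
By Lemma A.1,
$$
|\Gamma_tf-\operatorname{Cov}_{t-1}(f,w_t)|\le1.07\varepsilon\,s_t\operatorname{sd}_{t-1}f,\qquad|\Gamma_tf|\le1.134\,s_t\operatorname{sd}_{t-1}f.\tag{A.4}
$$

Let $Z_t=\pi^{\rm tok}_\alpha(y_{\le t}|x)/\pi_0(y_{\le t}|x)$, which is a martingale with $Z_0=1$. Let $V_t$ be the expected value of $\bar r$ when $y_{\le t}$ is completed by $\pi^{\rm tok}_{\rm U}$. Since $V_{t-1}=E_{q_t^0}V_t$, telescoping gives $\Delta^{\rm tok}/(m\beta)=\mathbb E\sum_tZ_{t-1}\Gamma_tV_t$.

Put $H_t=V_t-\bar\phi_t$. As $\Gamma_t\bar\phi_t=\Gamma_t\bar\ell_t$, we obtain
$$
\frac{\Delta^{\rm tok}/\beta-G}m=\underbrace{\mathbb E\sum_t\big(\Gamma_t\bar\ell_t-\operatorname{Cov}_{t-1}(\bar\ell_t,w_t)\big)}_{\rm I}+\underbrace{\mathbb E\sum_t(Z_{t-1}-1)\Gamma_t\bar\ell_t}_{\rm II}+\underbrace{\mathbb E\sum_tZ_{t-1}\Gamma_tH_t}_{\rm III}.
$$

**Bounding the Likelihood Ratio.** Lemmas A.1(iii) and A.3 give $\operatorname{Var}_{t-1}(Z_t/Z_{t-1})\le2.71k_t$. Martingale increments are orthogonal, so the triangle inequality and Lemma A.2(iii) yield
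$$
\|Z_T-1\|\le\Big(2.71\,\mathbb E\sum_tk_tZ_{t-1}^2\Big)^{1/2}\le\sqrt{2.71K}+2\sqrt{\tfrac{2.71}{256}}\,\|Z_T-1\|.
$$
The norm is finite because $T$ is finite. Hence
$$
\|Z_T-1\|\le2.1\sqrt K.\tag{A.5}
$$

**Comparing the Value with the Soft Value.** By convexity, $\mathbb E_{t-1}e^{\bar\ell_t}\le1$. Therefore
$$
\mathbb D_{\rm KL}\big(\pi_0(\cdot|x,y_{<t})\,\|\,q_t^0\big)=\bar k_t+\log\mathbb E_{t-1}e^{\bar\ell_t}\le\bar k_t.
$$
By the chain rule and Pinsker's inequality, the completions of any prefix under $\pi_0$ and $\pi^{\rm tok}_{\rm U}$ are within total variation $\varepsilon/4$. Thus $|V_t-\mathbb E_t\bar r|\le\varepsilon^2/4$. Together with (A.2), this gives $|H_t|\le3\varepsilon^2/8$.

Let $\eta_t=\operatorname{sd}_{t-1}H_t$ and $b_t=H_{t-1}-\mathbb E_{t-1}H_t$. Since $H_{t-1}=E_{q_t^0}[H_t+\bar\ell_t]$,
$$
b_t=-\bar k_t+(E_{q_t^0}-\mathbb E_{t-1})\bar\ell_t+(E_{q_t^0}-\mathbb E_{t-1})H_t.
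$$
The middle term is nonnegative, because tilting by a function raises its mean. By Lemma A.1(iii) and (A.3), it is at most $2.4\bar k_t$. The last term has absolute value at most $1.65\bar k_t^{1/2}\eta_t\le0.7\bar k_t+\eta_t^2$. Hence $|b_t|\le2.1\bar k_t+\eta_t^2$, and
$$
\eta_t^2=\mathbb E_{t-1}H_t^2-(H_{t-1}-b_t)^2\le\mathbb E_{t-1}H_t^2-H_{t-1}^2+\tfrac34\varepsilon^2(2.1\bar k_t+\eta_t^2).
$$
Sum this inequality, use $H_T=0$, and move the last $\eta$-terms to the left. The result is
$$
\mathbb E_{t-1}\sum_{\tau\ge t}\eta_\tau^2\le1.6\,\varepsilon^2\,\mathbb E_{t-1}\sum_{\tau\ge t}\bar k_\tau.
$$
So $(\eta_t^2)$ has budget $0.2\varepsilon^4$, and $\mathbb E\sum_t\eta_t^2\le0.8\varepsilon^2K$. By Lemma A.2(iii) and (A.5),
$$
\Big(\mathbb E\sum_tZ_{t-1}^2\eta_t^2\Big)^{1/2}\le\sqrt{0.8}\,\varepsilon\sqrt K+2\sqrt{0.2}\,\varepsilon^2\cdot2.1\sqrt K\le1.13\,\varepsilon\sqrt K.\tag{A.6}
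$$

**Collecting the Errors.** We apply (A.3), (A.4) and Cauchy–Schwarz to each term. For II we also use Lemma A.2(iii) and (A.5), and for III we use (A.6):
$$
\begin{aligned}
|{\rm I}|&\le1.07\cdot1.05\,\varepsilon\sqrt{KQ/(2m)}\le0.57\,\varepsilon\sqrt{KQ},\\
|{\rm II}|&\le1.134\cdot1.05\sqrt{Q/2}\,\Big(\mathbb E\sum_t\bar k_t(Z_{t-1}-1)^2\Big)^{1/2}\le1.26\,\varepsilon\sqrt{KQ},\\
|{\rm III}|&\le1.134\sqrt{1.05\,Q}\cdot1.13\,\varepsilon\sqrt K\le1.32\,\varepsilon\sqrt{KQ}.
\end{aligned}
$$
The three constants sum to $3.15$. ∎

> **Lemma A.5** (*Item-Wise Student*). $|\Delta^{\rm item}/\beta-G|\le3.5\,m\,\varepsilon\sqrt{KQ}$.

*Proof.* **Rewriting the Gain.** Fix $x$, and let $W=\sum_tw_t$. The two students are $\nu=\pi^{\rm item}_{\rm U}\propto\pi_0e^{\bar r}$ and $\mu=\pi^{\rm item}_\alpha\propto\nu e^W$. The function $h=\log(\mu/\nu)$ differs from $W$ by a constant, so
$$
E_\mu\bar r-E_\nu\bar r=\operatorname{Cov}_\nu(\bar r,W)+E_\nu\big[(\bar r-E_\nu\bar r)\psi(h)\big].
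$$
Since $\psi\ge0$ and $E_\nu\psi(h)=\mathbb D_{\rm KL}(\nu\|\mu)$, averaging over $x$ gives
$$
\left|\frac{\Delta^{\rm item}}{m\beta}-\mathbb E\operatorname{Cov}_\nu(\bar r,W)\right|\le\varepsilon\,\mathbb E\,\mathbb D_{\rm KL}(\nu\|\mu).\tag{A.7}
$$

**Approximating the Covariance.** Write $W=\widetilde W-A$ and $\bar r-\bar\phi_0=\widetilde r-B$, where
$$
A=\sum_t\sum_j\delta_{j,t}k_{j,t},\qquad B=\sum_t\bar k_t.
$$
Then $\widetilde W$ and $\widetilde r$ are sums of martingale differences. They satisfy $\mathbb E[\widetilde r\,\widetilde W]=G/m$ and $\|\widetilde W\|\le1.025\sqrt Q$. Lemmas A.2(i) and A.3 give
$$
\|B\|\le\tfrac\varepsilon2\sqrt{K/m},\qquad\|\bar r-\bar\phi_0\|\le1.45\sqrt{K/m}.
$$

Because $\delta_t\perp\mathbf 1$, we have $\max_j\delta_{j,t}^2\le(1-1/m)|\delta_t|^2$. The $t$-th summand of $A$ is $\mathcal F_{t-1}$-measurable. Cauchy–Schwarz and Lemma A.2(iii) therefore give
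$$
\|A\|^2=\mathbb E\sum_t\Big(\sum_j\delta_{j,t}k_{j,t}\Big)\mathbb E_{t-1}A\le\sqrt{\tfrac{m-1}{2m}Q}\,\Big(\mathbb E\sum_tk_t(\mathbb E_{t-1}A)^2\Big)^{1/2}\le\tfrac\varepsilon2\sqrt{(m-1)Q}\,\|A\|.
$$
Hence $\|A\|\le\frac\varepsilon2\sqrt{(m-1)Q}$ and $\|W\|\le1.12\sqrt Q$.

Now
$$
\mathbb E\operatorname{Cov}_0(\bar r,W)=G/m-\mathbb E[B\widetilde W]-\mathbb E\operatorname{Cov}_0(\bar r,A).
$$
By Lemma A.1(ii), replacing $\operatorname{Cov}_0$ with $\operatorname{Cov}_\nu$ changes the left side by at most $1.07\varepsilon\|\bar r-\bar\phi_0\|\|W\|$. Combining the three errors,
$$
\big|\mathbb E\operatorname{Cov}_\nu(\bar r,W)-G/m\big|\le\Big(\frac{2.26}{\sqrt m}+0.725\sqrt{1-\tfrac1m}\Big)\varepsilon\sqrt{KQ}.\tag{A.8}
$$

**Bounding the Divergence.** Let $M_t=\mathbb E_tW-\mathbb E_0W$ and $\omega_t=\operatorname{Var}_{t-1}M_t$. We need three facts.

First, $\mathbb E\sum_t\omega_t\le\|W\|^2\le1.26\,Q$.

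Second, $\operatorname{osc}w_t\le2\varepsilon$ and $|\mathbb E_{\tau-1}w_\tau|\le k_\tau$. Hence
$$
|M_t-M_{t-1}|\le|w_t-\mathbb E_{t-1}w_t|+\Big|(\mathbb E_t-\mathbb E_{t-1})\sum_{\tau>t}w_\tau\Big|\le2\varepsilon+\tfrac2{256}<0.26.
$$

Third, $(\omega_t)$ has budget $0.01$. Indeed, $|\delta_\tau|\le1$ and Lemma A.2(i) give
$$
\Big(\mathbb E_{t-1}\sum_{\tau\ge t}\omega_\tau\Big)^{1/2}=\operatorname{sd}_{t-1}W\le\operatorname{sd}_{t-1}\widetilde W+\operatorname{sd}_{t-1}A\le\sqrt{\tfrac{2.1}{256}}+\tfrac{\sqrt2}{256}<0.1.
$$

By the second fact and (A.1), $\mathbb E_{t-1}e^{1.5(M_t-M_{t-1})}\le e^{1.3\omega_t}$. It follows that $\mathbb E\exp(1.5M_T-1.3\sum_t\omega_t)\le1$. Hölder's inequality with exponents $3/2$ and $3$, followed by Lemma A.2(ii), gives
$$
\mathbb Ee^{M_T}\le\Big(\mathbb Ee^{2.6\sum_t\omega_t}\Big)^{1/3}\le1+\frac{2.6\cdot1.26}{3\cdot0.974}\,Q\le1+1.13\,Q.
$$
Using $\log z\le z-1$ and $\nu\le e^\varepsilon\pi_0$,
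$$
\mathbb D_{\rm KL}(\nu\|\mu)=\log E_\nu e^{M_T}-E_\nu M_T\le E_\nu\psi(M_T)\le e^\varepsilon\,\mathbb E_0\psi(M_T).
$$
Since $\mathbb EM_T=0$, we conclude that $\mathbb E\,\mathbb D_{\rm KL}(\nu\|\mu)\le1.3\,Q$.

**Collecting the Errors.** We have $|\delta_t|^2=|\alpha_t|^2-1/m\le1-1/m$, so $Q\le\sqrt{2(1-1/m)}\sqrt{KQ}$. By (A.7) and (A.8),
$$
\frac{|\Delta^{\rm item}/\beta-G|}m\le\Big(\frac{2.26}{\sqrt m}+2.57\sqrt{1-\tfrac1m}\Big)\varepsilon\sqrt{KQ}.
$$
The coefficient is at most $\sqrt{2.26^2+2.57^2}<3.5$. This proves the lemma, and with it Theorem 3.4. ∎

*Proof of Theorem 3.1.* The KL-MOPD weights have $\delta_t=(\theta_t,-\theta_t)$, where $\theta_t=(d_{c,t}-d_{v,t})/(2d_t)$. Thus
$$
Q=4\sum_t\theta_t^2d_t=S=2\sum_t\theta_t(d_{c,t}-d_{v,t}).
$$
The cross-covariances cancel in $g_{c,t}-g_{v,t}$, leaving
$$
G=\sum_t\theta_t\,\mathbb E\big[\operatorname{Var}_{t-1}\ell_{c,t}-\operatorname{Var}_{t-1}\ell_{v,t}\big].
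$$
Lemma A.3 gives $|\operatorname{Var}_{t-1}\ell_{j,t}-2k_{j,t}|\le0.7\varepsilon k_{j,t}$. Therefore
$$
|G-S|\le0.7\varepsilon\sum_t|\theta_t|d_t\le0.35\,\varepsilon\sqrt{SK}.
$$
Theorem 3.4 with $m=2$ adds $7\varepsilon\sqrt{SK}$, and the total is below $8\varepsilon\sqrt{SK}$. ∎

*Proof of Theorem 3.5(b).* Test the optimality condition of the projection (3.1) against the point $\mathbf 1/m$. This gives $\langle g_t/(md_t)-\delta_t,\,\delta_t\rangle\ge0$. Summing over $t$ with weights $md_t$ yields $G\ge\frac m2Q$, and Theorem 3.4 gives the bound.

The point $\mathbf 1/m$ lies in the relative interior of the simplex. So $Q=0$ forces every $g_t$ to be a multiple of $\mathbf 1$, and then $G=0$ for all weights. ∎

## B Proof of Theorem 3.2

**Proof Overview.** When $\rho$ is close to 1, the KL-MOPD student is close to the tilt of $\pi_0$ by $r_c+r_v$. Vanilla MOPD applies only half of that tilt. We bound the gain from the full tilt and the cost of deviating from it. Lemmas A.1–A.3 hold for all $\varepsilon$, and we use no estimate from Appendix A.2.

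**Rewriting the Students.** Put
$$
R=\sum_t(\ell_{c,t}+\ell_{v,t}),\qquad Y=\sum_t(\alpha_{v,t}\ell_{c,t}+\alpha_{c,t}\ell_{v,t}),\qquad N=\sum_t\frac{d_{c,t}d_{v,t}}{d_t}=\frac{K(1-\rho^2)}4.
$$
Then $R$ differs from $r_c+r_v$ by a function of $x$. It satisfies $|R|\le2\varepsilon$, and its oscillation in $y$ is at most $2\varepsilon$.

Fix $x$. The KL-MOPD student is $\mu\propto\pi_0e^{R-Y}$, and the vanilla student is $\nu\propto\pi_0e^{R/2}$. With $\Lambda(\lambda)=\log\mathbb E_0e^{\lambda R}$, we have $E_\nu R=\Lambda'(1/2)$. Let $\zeta=e^{\Lambda(1)}-1$.

**Comparing with the Full Tilt.** Convexity gives $\mathbb E_{t-1}\exp(\sum_j\alpha_{j,t}\ell_{j,t})\le1$, so $\mathbb E_0e^{R-Y}\le1$. Since $R+2\varepsilon\ge0$ and $e^{-Y}\ge1-Y$,
$$
E_\mu[R+2\varepsilon]\ge\mathbb E_0\big[(R+2\varepsilon)e^R(1-Y)\big].
$$
Let $F=(R+2\varepsilon)e^R-2\varepsilon$. We have $\mathbb E_0Y\le0$ and $\mathbb E_0F=\Lambda'(1)+(\Lambda'(1)+2\varepsilon)\zeta$. Hence
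$$
E_\mu R\ge\Lambda'(1)-4\varepsilon|\zeta|-\mathbb E_0[FY].\tag{B.1}
$$

**Bounding the Gain of the Full Tilt.** Lemma A.1(i) gives $\Lambda''(\lambda)\le e^\varepsilon\Lambda''(\lambda+1/2)$. Splitting the integral at $1/2$,
$$
\Lambda(1)-\Lambda'(0)=\int_0^1(1-\lambda)\Lambda''(\lambda)\,d\lambda\le\tfrac32e^\varepsilon\big(\Lambda'(1)-\Lambda'(1/2)\big).
$$
Also $1+\zeta=E_{\pi_c}[\pi_v/\pi_0]\ge e^{-\varepsilon}$, so $\Lambda(1)\ge\zeta/(1+\zeta)\ge-e^\varepsilon|\zeta|$. Combine these bounds with (B.1), and average over $x$ using $\mathbb E\Lambda'(0)=-K$:
$$
\frac{\Delta^{\rm item}}\beta\ge\tfrac23e^{-\varepsilon}K-\big(\tfrac23+4\varepsilon\big)\mathbb E|\zeta|-\|F\|\,\|Y\|.\tag{B.2}
$$

**Bounding the Deviation.** The martingales $P_{j,t}=e^{\phi_{j,t}-\phi_{j,0}}$ start at 1 and satisfy $|P_{j,t}-P_{j,t-1}|\le e^\varepsilon|\ell_{j,t}|$. Orthogonality of increments gives
$$
\zeta=\mathbb E_0[P_{c,T}P_{v,T}]-1=\sum_t\mathbb E_0\big[(P_{c,t}-P_{c,t-1})(P_{v,t}-P_{v,t-1})\big].
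$$
By Lemma A.3 and Cauchy–Schwarz,
$$
\mathbb E|\zeta|\le2e^{7\varepsilon/3}\sum_t\sqrt{d_{c,t}d_{v,t}}\le2e^{3\varepsilon}\sqrt{NK}.
$$

The mean value theorem gives $|F|\le(1+4\varepsilon)e^{2\varepsilon}|R|$. Lemma A.3 gives $\|R\|\le2e^{\varepsilon/6}\sqrt K$.

Finally, let $n_t=\alpha_{v,t}k_{c,t}+\alpha_{c,t}k_{v,t}$. This sequence has budget $\varepsilon^2/4$, and $\mathbb E\sum_tn_t=2N$. By Lemma A.2(i), $\|\sum_tn_t\|\le\varepsilon\sqrt N$. The variable $Y+\sum_tn_t$ is a sum of martingale differences, and its squared norm is at most $4e^{\varepsilon/3}N$ by Lemma A.3. Hence
$$
\|Y\|\le(2e^{\varepsilon/6}+\varepsilon)\sqrt N\le2e^{2\varepsilon/3}\sqrt N.
$$
The two error terms in (B.2) therefore total at most
$$
\big(\tfrac{16}3+24\varepsilon\big)e^{3\varepsilon}\sqrt{NK}\le\tfrac{16}3e^{8\varepsilon}\sqrt{NK}=\tfrac83e^{8\varepsilon}K\sqrt{1-\rho^2}.
$$
This proves the inequality in Theorem 3.2.

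**Deriving the Threshold.** Suppose $\rho\ge\tanh(30\varepsilon)$. If $\varepsilon\le1/10$, concavity gives $\rho\ge10\varepsilon\tanh3>8\varepsilon$, and Theorem 3.1 applies. If $\varepsilon\ge1/10$, then $\sqrt{1-\rho^2}<2e^{-30\varepsilon}$, so
$$
4e^{9\varepsilon}\sqrt{1-\rho^2}<8e^{-2.1}<1.
$$
In both cases, $\Delta^{\rm item}>0$. ∎
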